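# Dip time and closing of the correlation hole of the nonergodic β ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask where the correlation hole of the Gaussian β ensemble closes when $\beta=N^{-\gamma}$, with $0<\gamma<1$ fixed. Let $\kappa=\beta N$. For temperatures $T\gg\kappa^{-2/3}$ we prove an asymptotic formula for the disorder averaged spectral form factor (SFF) that covers all times. The $t^{-3}$ slope ends at $t\asymp\kappa^{2/3}$ and is followed by an exponential decay, with a rate set by the first zero of the Airy function. This splits the unfrozen part of the $(\gamma,T)$ plane in two. For the SFF averaged over one period of its oscillations, the dip and hole exponents proposed by Roy, Das, Khaymovich and Ghosh hold in one part and fail in the other. At infinite temperature the boundary is $\gamma=2/5$. Beyond it the dip time is of order $\kappa^{2/3}\ln N$ and the relative depth is of order $\kappa^{1/3}/\ln N$, so the hole persists for every $\gamma<1$. On cooling, the hole closes at $T\asymp\kappa^{-2/3}\ln^2N$, with an explicit crossover function. For $T\le\kappa^{-2/3}N^{-\varepsilon}$ the SFF tends to one uniformly in time.

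## I. Introduction

The SFF of a correlated spectrum first decays, then rises along a ramp, and finally saturates. The part of the curve below the plateau is the correlation hole, and its depth is a common measure of level correlations. The Gaussian β ensemble with $\beta=N^{-\gamma}$ is an unusual test case. For $0<\gamma<1$ its eigenstates are nonergodic but extended [3], and its levels are correlated only at distances much larger than their spacing [2].

Roy, Das, Khaymovich and Ghosh [1], extending Ref. [2], studied the hole of this model at temperature $T=N^{\alpha_T}$. They intersected a $t^{-3}$ slope with a linear ramp whose relaxation time was found numerically. For $\alpha_T$ between the freezing exponent $\alpha_T^c=-\tfrac23(1-\gamma)$ and $0$, they obtained the following exponents for the dip time and the relative depth:

$$\mu_{\rm dip}=\frac12-\frac\gamma4-\frac{\alpha_T}4,\qquad \mu_{\rm hole}=\frac12-\frac{3\gamma}4+\frac{3\alpha_T}4. \tag{1}$$

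A relative depth is at least one. Yet this $\mu_{\rm hole}$ is negative near the freezing line for every $\gamma>0$, and at infinite temperature for $\gamma>2/3$. Does the hole close on the line where Eq. (1) vanishes, and if not, where does it close?

We show that it does not close there. The spectral edges are rounded on the scale $\kappa^{-2/3}$, so the power-law slope ends at time $\kappa^{2/3}$. When $3\min(\alpha_T,0)<5\gamma-2$, this happens before the slope meets the ramp. The dip then comes earlier and the hole is deeper than Eq. (1) predicts. The true exponent $\mu_{\rm hole}$ is positive for all $\alpha_T>\alpha_T^c$ and tends to zero at the freezing line.

Several earlier results are close to ours. The Debye–Hückel structure function of the log-gas, which is the local form of our ramp, is given by Forrester, Jancovici and McAnally [4]. Dworaczek Guera, Lambert and Peilen [5] proved the corresponding crossover, with local laws and central limit theorems, for test functions on a mesoscopic window in the bulk. For Wigner matrices, Ref. [6] establishes the SFF up to an intermediate time. The edge scale $\kappa^{-2/3}$ goes back to Allez and Dumaz [7], and Brownian excursions describe the mean edge partition function at fixed β [8].

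The dip requires different estimates. The test function $e^{-E/T-itE}$ oscillates over the whole spectrum, including the edges, and its mean must be known to better than its fluctuation. Our main technical result gives the mean density of states (DOS) up to $N^{o(1)}$ levels in total variation.

The proofs use loop equations [9], integrated as differential equations in the spectral parameter, a device also found in Ref. [5]. They also use the variance inequalities that Zhang [10] derived from the theory of Lorentzian polynomials [11]. Controlling the quadratic term of the loop equation by these inequalities is Zhang's idea.

Section II defines the model and Sec. III treats the mean DOS. Section IV gives the SFF, and Sec. V derives the timescales and the depth of the hole. Section VI concludes. The longer proofs are in the Appendices.

## II. Model: β ensemble

Fix $0<\gamma<1$ and let $\beta=N^{-\gamma}$ and $\kappa=\beta N$. The unordered levels have joint density proportional to

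$$\exp\Big(-\kappa\sum_iE_i^2\Big)\prod_{i<j}|E_i-E_j|^\beta .$$

They are the eigenvalues of the Dumitriu–Edelman matrix [12] divided by $\sqrt{2\kappa}$. This energy unit differs from that of Ref. [1] by a factor $1+O(1/\kappa)$. We write $\langle\cdot\rangle$ for the disorder average, $\rho$ for the mean DOS normalized to one, and $\sigma(E)=\frac2\pi\sqrt{(1-E^2)_+}$ for the semicircle.

With $b=1/T\ge0$, $s=b+it$ and $Z(s)=\sum_ie^{-sE_i}$, the SFF and its saturation value are

$$\mathcal K(t)=\frac{|Z(s)|^2}{Z(b)^2},\qquad \overline{\mathcal K}=\lim_{t\to\infty}\langle\mathcal K(t)\rangle=\Big\langle\frac{Z(2b)}{Z(b)^2}\Big\rangle .$$

The ratio itself is averaged, so no annealed approximation is assumed. We use the parameters

$$B=1+b,\qquad \theta=B\kappa^{-2/3},\qquad \Lambda=\theta/\beta,\qquad \lambda=(2\kappa^2)^{-1/3},\qquad\tau=\lambda t,$$

and the lengths

$$\ell(z)=\lambda+\operatorname{dist}(z,\{\pm1\}),\qquad \ell_0=\lambda(\ln N)^{3/4}.$$

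The condition $T\gg\kappa^{-2/3}$ means $\theta\to0$. The zeros of the Airy function are $-a_1>-a_2>\cdots$, with $a_1=2.338\ldots$

Both $b$ and $t$ may depend on $N$. We write $x\lesssim y$ for $|x|\le Cy$, $x\asymp y$ for two-sided bounds, and $x\sim y$ for $x/y\to1$. We write $x\prec y$ if $|x|\le C_\varepsilon N^\varepsilon y$ for every $\varepsilon>0$.

## III. Mean density of states

The semicircle misplaces at least of order $1/\beta$ levels near the edges, which is too many for our purpose. We compare instead with the associated Hermite density [13]. This is the probability density $\rho_\kappa(E)\propto|v(E)|^{-2}$, where

$$v(z)=e^{\kappa z^2/2}\int_0^\infty x^{\kappa/2-1}e^{-\kappa x^2/4+i\kappa zx}\,dx .$$

For $\operatorname{Im}z>0$ let $G(z)=\int\rho(x)(z-x)^{-1}dx$, and define $g$ in the same way from $\rho_\kappa$. On the real axis we use boundary values from above.

**Proposition 1.** For $|E|\le1+\ell_0$,

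$$N|G(E)-g(E)|\prec 1/\ell(E). \tag{2}$$

Moreover $\rho\lesssim\sqrt\ell$ on $\mathbb R$, and for $0\le b\lesssim\kappa^{2/3}$,

$$N\int|\rho-\rho_\kappa|\,e^{-bE}\,dE\prec e^b. \tag{3}$$

The proof is in Appendix C. Equation (3) controls $\langle Z(b+it)\rangle$ for all $t$ at once.

## IV. Finite temperature spectral form factor

Define

$$\varphi(s)=\int\rho_\kappa(E)e^{-sE}dE,\qquad V(t)=N\int_{-1}^1\sigma(E)\,e^{-2bE}\,\frac{t}{t+\pi\kappa\sigma(E)}\,dE .$$

**Theorem 2.** Suppose $\theta\to0$, and let $t_1=\theta^{1/3}\kappa^{2/3}$. Uniformly for $t\ge t_1$,

$$\boxed{\ \langle\mathcal K(t)\rangle\sim\frac{|\varphi(b+it)|^2+V(t)/N^2}{\varphi(b)^2}\ } \tag{4}$$

Uniformly for $0\le t\le2t_1$,

$$\langle\mathcal K(t)\rangle=\frac{|\varphi(b+it)|^2}{\varphi(b)^2}+o\big((1+t/B)^{-3}\big). \tag{5}$$

We describe the two parts of Eq. (4) and then prove the theorem.

### A. Disconnected part of the SFF

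The two spectral edges interfere and produce oscillations of period π. We remove them by setting

$$S(t)=\frac1\pi\int_t^{t+\pi}|\varphi(b+it')|^2dt'.$$

**Proposition 3.** Suppose $\theta\to0$.

(a) If $\tau\to0$, then $\varphi(s)=2I_1(s)/s+o\big(e^b(B+t)^{-3/2}\big)$, where $I_1$ is the modified Bessel function.

(b) If $t/B\to\infty$ and $\tau=O(1)$, then

$$S(t)\sim\frac{4\cosh2b}{\pi t^3}\,\Big|\mathbb E\,e^{-(1+i)\tau^{3/2}\mathcal A}\Big|^2,$$

where $\mathcal A$ is the area under a standard Brownian excursion. The last factor has no zero for $\tau\ge0$.

(c) If $\tau\to\infty$, then $S(t)=\kappa^{-2}e^{2b}\exp\big[-(\sqrt3a_1+o(1))\tau\big]$.

The proof is in Appendix D. Part (a) is the slope used in Ref. [1]. By Bessel asymptotics it gives $\varphi(b)\asymp e^bB^{-3/2}$, and $S(t)\asymp e^{2b}(B+t)^{-3}$ when $\tau\to0$. Parts (b) and (c) show how this slope ends.

### B. Connected part of the SFF

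The function $V$ is increasing and $V(t)/t$ is decreasing. The weight $e^{-2bE}$ selects energies at which $\sigma\asymp B^{-1/2}$, so

$$V(t)\asymp\frac{e^{2b}}{\beta B}\min(t,t_{\rm R}),\qquad t_{\rm R}=\frac\kappa{\sqrt B}. \tag{6}$$

More precisely, $V(t)\sim t\sinh(2b)/(\pi\beta b)$ for $t\ll t_{\rm R}$, and $V(t)\sim V(\infty)$ for $t\gg t_{\rm R}$. Thus $t_{\rm R}$ is the relaxation time. Expressions at $b=0$ are understood as limits.

**Proposition 4.** Let $\theta\le1$ and $t\ge10B$, and put $\mathcal E=Ne^{2b}(\lambda+1/t)^{3/2}$. Then

$$|\operatorname{Var}Z(s)-V(t)|\lesssim\mathcal E+\sqrt{\mathcal EV(t)}+\sqrt\beta\,V(t).$$

The proof is in Appendix E.

### C. Proof of Theorem 2

We first remove the random denominator. By Eq. (3), $m=\langle Z(b)\rangle\sim N\varphi(b)\gtrsim e^b/\beta$.

By Eq. (B5), all levels satisfy $|E_i|\le1+\ell_0$ outside an event of probability $O(N^{-C})$, for every $C$. On this range $e^{-bE}\prec e^b$. The moment bound (A1), applied to the truncated sum, then gives $|Z(b)/m-1|\le\beta^{1/3}$ outside an event of probability $O(N^{-C})$.

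On the exceptional event we use $\mathcal K\le1$, and Cauchy–Schwarz with $\langle Z(b)^4\rangle\le N^3\langle Z(4b)\rangle\lesssim N^4e^{4b}$. Hence, uniformly in $t$,

$$\langle\mathcal K(t)\rangle=(1+o(1))\frac{|\langle Z(s)\rangle|^2+\operatorname{Var}Z(s)}{N^2\varphi(b)^2}+O(N^{-C}).$$

Equation (3) also gives $\langle Z(s)\rangle-N\varphi(s)\prec e^b$.

For $t\ge t_1$ we have $V\gtrsim e^{2b}\beta^{-1}\theta^{-2/3}$ and $\mathcal E\lesssim e^{2b}\beta^{-1}\theta^{-1/2}$. Thus $\operatorname{Var}Z\sim V$, and the error in the mean is $o(\sqrt V)$. This proves Eq. (4).

For $t\le2t_1$ we have $\operatorname{Var}Z\lesssim\beta N^2e^{2b}(B+t)^{-3}$. This follows from Lemma A(a) if $t\le10B$, and from Proposition 4 otherwise. The error in the mean is negligible because $N(B+t)^{-3/2}\gtrsim1/\beta$. This proves Eq. (5). ∎

Letting $t\to\infty$ in Eq. (4) gives $\overline{\mathcal K}\sim V(\infty)/(N\varphi(b))^2\asymp B^{3/2}/N$.

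## V. Timescales and depth of the correlation hole

Let $\widetilde{\mathcal K}(t)$ be the average of $\langle\mathcal K\rangle$ over $[t,t+\pi]$. This average prevents the zeros of the Bessel function from being counted as dips. Define

$$d_{\rm hole}=\overline{\mathcal K}\Big/\inf_{t\ge0}\widetilde{\mathcal K}(t)\ \ge1,$$

and let $t_{\rm dip}$ be any minimizer. One exists whenever $d_{\rm hole}>1$.

**Theorem 5.** Suppose $\theta\to0$.

(i) If $\Lambda\to0$, then

$$t_{\rm dip}\sim(12\,\kappa N\,b\coth2b)^{1/4},\qquad d_{\rm hole}\sim\frac{3V(\infty)}{4V(t_{\rm dip})}.$$

(ii) If $\Lambda\asymp1$, then $t_{\rm dip}\asymp\kappa^{2/3}$ and $d_{\rm hole}\asymp\theta^{-1/2}$.

(iii) If $\Lambda\to\infty$, then

$$\boxed{\ d_{\rm hole}\sim\frac{V(\infty)}{V(t_*)},\qquad t_*=\frac{(2\kappa^2)^{1/3}}{\sqrt3\,a_1}\,\ln\Lambda\ }$$

If in addition $t_*=O(t_{\rm R})$, then $t_{\rm dip}\sim t_*$.

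*Proof.* Measure $\widetilde{\mathcal K}$ in units of $e^{2b}/(\kappa\varphi(b))^2$. By Eq. (5) it is at least $c/\theta$ for $t\le t_1$. For $t\ge t_1$, Eq. (4) makes it asymptotic to $\mathcal S+\mathcal R$, where $\mathcal S=\kappa^2e^{-2b}S$ and

$$\mathcal R=\kappa^2e^{-2b}V/N^2\asymp\Lambda^{-1}\min(\tau,\theta^{-1/2}).$$

By Proposition 3, $\mathcal S\asymp\tau^{-3}$ for bounded τ, and $\ln\mathcal S\sim-\sqrt3a_1\tau$ for large τ.

In case (i), the sum is of order $\Lambda^{-3/4}\ll1/\theta$ at $\tau\asymp\Lambda^{1/4}$. It is much larger when $\tau/\Lambda^{1/4}$ tends to $0$ or $\infty$. It remains to minimize

$$\frac{4\cosh2b}{\pi t^3}+\frac{t\sinh2b}{\pi\kappa Nb}.$$

The minimum is at the stated time, where the first term is one third of the second.

In case (ii), the sum is of order one at $\tau\asymp1$ and diverges when τ tends to $0$ or $\infty$. The plateau is of order $\theta^{-1/2}$.

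In case (iii), fix a small $\delta>0$ and note that $\Lambda^{-1}\lesssim\mathcal R(t_*)\lesssim\Lambda^{-1}\ln\Lambda$. For $t_1\le t\le(1-\delta)t_*$ we have $\mathcal S\gtrsim\Lambda^{-1+\delta/2}\gg\mathcal R(t_*)$. For $t\ge(1+\delta)t_*$ we have $\mathcal S\lesssim\Lambda^{-1-\delta/2}\ll\mathcal R(t_*)$. The monotonicity of $V$ and of $V(t)/t$ places the infimum between $(1-\delta-o(1))\mathcal R(t_*)$ and $(1+\delta+o(1))\mathcal R(t_*)$. Since δ is arbitrary, the infimum is asymptotic to $\mathcal R(t_*)$. If $t_*=O(t_{\rm R})$, then $V((1+\delta)t_*)\ge(1+c\delta)V(t_*)$, which locates the minimizer. ∎

**Proposition 6.** If $T\le\kappa^{-2/3}N^{-\varepsilon}$ for a fixed $\varepsilon>0$, then $\inf_t\langle\mathcal K(t)\rangle\to1$. In particular $d_{\rm hole}\to1$.

The proof is in Appendix F.

### A. Scaling exponents

Let $T=N^{\alpha_T}$ and $\alpha=\min(\alpha_T,0)$. Then $\Lambda\asymp N^{(5\gamma-2-3\alpha)/3}$, and the results above give Table I.

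**Table I.** Exponents of $t_{\rm R}$, $t_{\rm dip}$ and $d_{\rm hole}$ as powers of $N$, for $0<\gamma<1$.

| Regime | $\mu_{\rm R}$ | $\mu_{\rm dip}$ | $\mu_{\rm hole}$ |
|---|---|---|---|
| $\alpha\ge\frac{5\gamma-2}3$ | $1-\gamma+\frac\alpha2$ | $\frac12-\frac\gamma4-\frac\alpha4$ | $\frac12-\frac{3\gamma}4+\frac{3\alpha}4$ |
| $\alpha_T^c<\alpha<\frac{5\gamma-2}3$ | $1-\gamma+\frac\alpha2$ | $\frac23(1-\gamma)$ | $\frac{1-\gamma}3+\frac\alpha2$ |
| $\alpha<\alpha_T^c$ | – | – | $0$ |

The first row and the column $\mu_{\rm R}$ confirm Ref. [1]. The second row replaces Eq. (1). It occupies a nonempty range of temperatures for every γ, and all unfrozen temperatures when $\gamma>2/5$. In this row $\mu_{\rm hole}=(\alpha-\alpha_T^c)/2>0$, so no exponent is singular at $\gamma=2/3$.

### B. Closing of the hole

Take $T=c\,\kappa^{-2/3}\ln^2N$ with $c>0$ fixed. Then $\theta\to0$ and $\ln\Lambda\sim\gamma\ln N$. Substituting $y=2b(1+E)$ in $V$, Theorem 5(iii) gives

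$$\boxed{\ \frac1{d_{\rm hole}}\longrightarrow\frac2{\sqrt\pi}\int_0^\infty\frac{x\sqrt y\,e^{-y}}{x+\sqrt y}\,dy,\qquad x=\frac{\gamma}{2^{2/3}a_1\sqrt{3c}}\ } \tag{7}$$

Theorem 5 likewise gives $d_{\rm hole}\to\infty$ for $T\gg\kappa^{-2/3}\ln^2N$, and $d_{\rm hole}\to1$ for $\kappa^{-2/3}\ll T\ll\kappa^{-2/3}\ln^2N$. In the last range $\overline{\mathcal K}\asymp\beta\theta^{3/2}$ still tends to zero. The hole therefore closes at the freezing exponent, but a logarithmic factor before the Gibbs state freezes.

## VI. Conclusion

For fixed $0<\gamma<1$ and $T\gg\kappa^{-2/3}$, the SFF is the sum of a slope cut off by the rounded spectral edges and a Debye–Hückel ramp. The parameter Λ decides whether the ramp meets the slope before or after the cutoff. This produces the line $3\alpha=5\gamma-2$, and it keeps the correlation hole open down to the temperatures of Eq. (7).

We have not determined the SFF in the window $\kappa^{-2/3}N^{-o(1)}\le T\lesssim\kappa^{-2/3}$, in which the Gibbs weights condense. Our limits are also taken at fixed γ, so they do not describe the approach to $\gamma=0$ or $\gamma=1$.

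## Appendix A: Variance inequalities and the loop equation

Let $\rho_2$ be the joint density of $(E_1,E_2)$.

**Lemma A** (Zhang [10], Proposition 2.5 and its proof, Lemma 2.7, Proposition 2.8). For $0<\beta\le2$ the following hold.

(a) $\operatorname{Var}\sum_if(E_i)\le N\int|f|^2\rho$.

(b) $(N-1)\rho_2(x,y)\le2N\rho(x)\rho(y)$.

(c) For a symmetric kernel $M$, let $Q_M=\sum_{i\ne j}M(E_i,E_j)-2N\sum_i\int M(E_i,y)\rho(y)dy$. Then $\operatorname{Var}Q_M\le32N^2\iint|M(x,y)|^2\rho(x)\rho(y)\,dx\,dy$.

(d) For bounded real $f$, the function $r\mapsto\big\langle\prod_i[1+r(e^{f(E_i)}-1)]\big\rangle$ is log-concave on $[0,1]$.

Part (c) is the cited bound for a kernel set to zero on the diagonal. Part (d) is shown there for continuous functions of compact support, and extends by bounded convergence.

The tangent at $r=0$ in (d) gives $\langle e^{\sum f(E_i)}\rangle\le\exp[N\int(e^f-1)\rho]$. The usual proof of Bernstein's inequality then yields, for each fixed $k$,

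$$\Big\|\sum_if(E_i)-N\!\int\! f\rho\,\Big\|_{L^k}\lesssim\Big(N\!\int\!|f|^2\rho\Big)^{1/2}+\sup|f|. \tag{A1}$$

For smooth ψ put $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$ and

$$Y_\psi=\sum_i\big(\psi'(E_i)-2\kappa E_i\psi(E_i)\big)+\frac\beta2\sum_{i\ne j}\psi[E_i,E_j].$$

The joint density is absolutely continuous in each variable. For the smooth observables Φ used below, integration by parts gives the loop equation

$$\langle Y_\psi\Phi\rangle=-\Big\langle\sum_i\psi(E_i)\,\partial_i\Phi\Big\rangle. \tag{A2}$$

## Appendix B: Asymptotics of the associated Hermite density

Put $h=v'/v$, $R=\sqrt{1-1/\kappa}$ and $q=\sqrt{z^2-R^2}$, with $q\sim z$ in the upper half-plane. The function $v$ solves $v''=\kappa^2q^2v$ and decays at $i\infty$. The Stieltjes transform of $\rho_\kappa$ is [13]

$$g=2z-\frac{2h}\kappa,\qquad\text{so that}\qquad g'=\frac\kappa2g^2-2\kappa(zg-1). \tag{B1}$$

In particular $\operatorname{Im}h\ge0$ in the upper half-plane, and $\pi\kappa\rho_\kappa=2\operatorname{Im}h$ on $\mathbb R$.

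Continue $q$ to the region $\mathcal D=\{\operatorname{Im}z\ge-\tfrac12\big||\operatorname{Re}z|-R\big|\}$, and let $d=\operatorname{dist}(z,\{\pm R\})$. We use the Liouville–Green theorem [14]. Suppose $z$ is reached from $i\infty$ by a path on which $\operatorname{Re}\int q$ is nondecreasing. Then $v\propto q^{-1/2}e^{\kappa\int q}(1+\epsilon)$, where

$$|\epsilon|,\ |\epsilon'/\kappa q|\le e^{\mathcal V/\kappa}-1,\qquad\mathcal V=\int\big|q^{-1/2}(q^{-1/2})''\,dz\big|.$$

Vertical descent is such a path unless $|\operatorname{Re}z|>R$ and $\operatorname{Im}z<0$. In that case, descend to the real point halfway between $\operatorname{Re}z$ and the nearer of $\pm R$, then go straight to $z$. On the last segment $|\arg(q\,dz)|\le\arctan\frac12+\frac\pi4<\frac\pi2$, as required.

These paths stay at distance $\gtrsim d$ from $\pm R$, so $\mathcal V\lesssim d^{-3/2}(1+d)^{-1/2}$. Hence $h=\kappa q+O(1/d)$ in $\mathcal D$ for $d\ge C\lambda$.

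In the variable $z=R+\lambda\xi$, the equation for $v$ becomes $v_{\xi\xi}=(R\xi+\lambda\xi^2/2)v$. After normalization, every subsequential limit of $v$ solves the Airy equation. By the estimate just proved, the limit decays along $\arg\xi=2\pi/3$. Therefore

$$\lambda h(R+\lambda\xi)\longrightarrow\frac d{d\xi}\ln\operatorname{Ai}(e^{-2\pi i/3}\xi), \tag{B2}$$

locally uniformly away from the poles $a_ke^{-i\pi/3}$. These poles lie outside the rescaled region $\mathcal D$. The edge $-R$ is the mirror image.

Put $\Delta=\kappa\sqrt{\ell(1+\ell)}$. Combining the two estimates and applying Cauchy's inequalities on discs of radius $c\ell$ gives

$$h=\kappa q+O(1/\ell)\ \text{ in }\mathcal D,\qquad |h^{(m)}|\lesssim\Delta\,\ell^{-m}\ \text{ for }\operatorname{Im}z\ge0,\ m\ge0. \tag{B3}$$

Since $(\ln\rho_\kappa)'=-2\operatorname{Re}h$, it follows that

$$|\rho_\kappa-\sigma|\lesssim\frac1{\kappa\ell},\qquad\rho_\kappa(\pm(1+x))\lesssim\sqrt\lambda\,e^{-c(x/\lambda)^{3/2}}\quad(x\ge0). \tag{B4}$$

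Finally we transfer the tail bound to ρ. Up to the energy unit, ρ is the mean spectral measure of the Dumitriu–Edelman matrix at its first site [12]. Its moments are sums of products of Gaussian moments and of moments of Gamma variables with shapes $\beta j/2\le\kappa/2$. They increase when every shape is raised to $\kappa/2$ and the matrix is made semi-infinite. The resulting matrix has mean spectral measure $\rho_\kappa$ [15].

Both densities are even, so $\int\rho\,e^{\pm bE}\le\varphi(b)\lesssim e^{b+C(\lambda b)^3}$ for all $b\ge0$. Markov's inequality gives

$$\int_{|E|>1+x}\rho\lesssim e^{-c(x/\lambda)^{3/2}}. \tag{B5}$$

For $x\ge\ell_0/2$ this is smaller than every power of $N$.

## Appendix C: Proof of Proposition 1

Write $z=E+iy$ with $y>0$. Define

$$P_p=\sum_i(z-E_i)^{-p},\qquad g_p=\int\rho_\kappa(x)(z-x)^{-p}dx,\qquad X_p=P_p-Ng_p .$$

For $\psi(x)=(z-x)^{-p}$, the quantity $Y_\psi$ equals

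$$Y_p=\Big(1-\frac\beta2\Big)pP_{p+1}-2\kappa(zP_p-P_{p-1})+\frac\beta2\sum_{m=1}^pP_mP_{p+1-m}.$$

We shall use the following consequence of variation of constants. If $F'+AF=J$, $\operatorname{Im}A\ge0$ and $F\to0$ as $y\to\infty$, then on each vertical line

$$|F(E+i\eta)|\le\int_\eta^\infty|J(E+iy)|\exp\Big(-\int_\eta^y\operatorname{Im}A\Big)dy. \tag{C1}$$

**A first bound.** Subtract Eq. (B1) from $\langle Y_1\rangle/N=0$. Then $F=G-g$ satisfies such an equation, with

$$A=2\kappa z-\frac\kappa2(G+g),\qquad J=\frac\beta2G'+\frac\beta{2N}\big\langle(P_1-NG)^2\big\rangle .$$

We have $\operatorname{Im}A\ge\frac\kappa2|\operatorname{Im}G|$, and Lemma A(a) gives $|J|\le\beta|\operatorname{Im}G|/y$. Equation (C1) yields $N|G-g|\le2/y$.

It follows that $N|\operatorname{Im}G|\lesssim\Delta/\beta+1/y$, and Cauchy's inequalities give $|\langle X_p\rangle|\lesssim y^{-p}$. Set

$$\Theta=\Delta+1/y,\qquad\omega=\sqrt{\Theta y/\beta}\ \ge\beta^{-1/2}.$$

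Then Eq. (A1) gives, for all fixed $k$ and $p$,

$$\|X_p\|_{L^k}\lesssim\omega\,y^{-p}. \tag{C2}$$

**The hierarchy.** Using Eq. (B1) and its derivatives, with $X_0=0$, we rewrite $Y_p$ as

$$Y_p=\Big(1-\frac\beta2\Big)pX_{p+1}-2hX_p+2\kappa X_{p-1}+\kappa\sum_{m=1}^{p-1}g_{m+1}X_{p-m}-\frac\kappa2pg_{p+1}+\frac\beta2\sum_{m=1}^pX_mX_{p+1-m}.$$

For positive integers $\mathbf p=(p_1,\dots,p_k)$ with sum $n$, let $F_{\mathbf p}=\langle\prod_jX_{p_j}\rangle$, and let $F_\emptyset=1$. Apply Eq. (A2) to $Y_{p_j}$ with $\Phi=\prod_{i\ne j}X_{p_i}$, and sum over $j$. The right side of Eq. (A2) replaces a factor $X_{p_i}$ by $-p_i(X_{p_i+p_j+1}+Ng_{p_i+p_j+1})$. Since $X_p'=-pX_{p+1}$, we obtain

$$\Big(1-\frac\beta2\Big)F_{\mathbf p}'+2kh\,F_{\mathbf p}=J_{\mathbf p}. \tag{C3}$$

Here $J_{\mathbf p}$ is a finite linear combination of other $F$'s, of five types. Their coefficients are bounded by Eq. (B3), as follows.

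| Operation on $\mathbf p$ | Order of the coefficient, at most | Change of $(k,n)$ |
|---|---|---|
| lower $p_j$ by $m<p_j$ | $\Delta\ell^{-m}$ | $(0,-m)$ |
| remove $p_j$ | $\Delta\ell^{-p_j}$ | $(-1,-p_j)$ |
| remove $p_i$ and $p_j$ | $\beta^{-1}\Delta\ell^{-p_i-p_j}$ | $(-2,-p_i-p_j)$ |
| split one entry | $\beta$ | $(+1,+1)$ |
| join two entries | $1$ | $(-1,+1)$ |

Introduce the weights

$$U_{\mathbf p}=\beta^{-k/2}\ell^{-n},\qquad W_{\mathbf p}=\omega^ky^{-n}.$$

Both are nonincreasing in $y$, because $1/\ell$ and $\omega/y$ are nonincreasing and $n\ge k$.

For either weight, consider the coefficient times the ratio of the new weight to the old one. We use $y\le\ell$, $\omega\ge\beta^{-1/2}$ and $\beta\omega/y\le\sqrt\beta\,\Theta$. This product is $O(\Theta)$ in the first three rows, which lower $n$. It is $O(\sqrt\beta\,\Theta)$ in the last two rows, which raise $n$.

**Iteration.** Fix $C_1$ and work in the region $|E|\le1+\ell_0$, $y\ge N^{-C_1}$. Where $\ell\ge C\ell_0$, the argument of $q$ stays away from $0$ and π, so $\operatorname{Im}h\gtrsim\Delta$ by Eq. (B3). On the rest of a vertical line, $\int\Delta\,dy\lesssim\kappa\ell_0^{3/2}\prec1$. Also $\int_{N^{-C_1}}^1dy/y\prec1$, and $1/y\le\Delta$ for $y\ge1$. Hence

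$$\int_\eta^\infty\Theta\,\exp\Big(-\int_\eta^y\operatorname{Im}h\Big)dy\prec1. \tag{C4}$$

We claim that for every integer $r\ge0$ and every $\mathbf p$,

$$F_{\mathbf p}\prec U_{\mathbf p}+\beta^{r/2}W_{\mathbf p}. \tag{C5}$$

For $r=0$ this follows from Eq. (C2) and Hölder's inequality. Assume it for $r$ and all $\mathbf p$. We prove it for $r+1$ by induction on $n$, the case $n=0$ being trivial.

In $J_{\mathbf p}$, bound the terms that lower $n$ by the claim for $r+1$, and those that raise $n$ by the claim for $r$. This gives

$$J_{\mathbf p}\prec\Theta\big(U_{\mathbf p}+\beta^{(r+1)/2}W_{\mathbf p}\big).$$

Equations (C1), (C3) and (C4), with the monotonicity of the weights, complete the induction.

For $\mathbf p=(1)$ the source is $J=-\frac\kappa2g_2+\frac\beta2F_{(1,1)}$. By Eq. (C5), $J\prec\Theta(1/\ell+\beta^{r/2}/y)$. One more integration gives

$$N|G-g|\prec1/\ell+\beta^{r/2}/y .$$

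Since $\beta=N^{-\gamma}$, the second term is negligible at $y=N^{-C_1}$ once $r$ is large.

**The real axis.** The centre of mass is Gaussian with variance $1/(2\kappa N)$ and is independent of the level differences. Thus ρ is a convolution with this Gaussian. Consequently $\rho'$, $\rho''$ and $G'$ are bounded by a fixed power of $N$, as is $g'$. Taking $C_1$ large proves Eq. (2).

Equation (3) follows by integrating Eq. (2), since $e^{b\ell_0}\prec1$ and the tails are controlled by Eqs. (B4) and (B5). For $|E|\le1+\ell_0$, the bound $\rho\lesssim\sqrt\ell$ follows from Eqs. (2) and (B4). Outside this range, Eq. (B5) and the bound on $\rho'$ make ρ smaller than every power of $N$. ∎

## Appendix D: Proof of Proposition 3

**Part (a).** Let $\eta=1/(B+t)\gg\lambda$, and split $\rho_\kappa-\sigma$ by a smooth cutoff at distance of order η inside the edges. By Eq. (B4), the outer part contributes $O(e^b\kappa^{-1}\ln(\eta/\lambda))$ to the Laplace transform. If $\eta\asymp1$, this bound covers the whole integral.

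Otherwise, on the inner part, Cauchy's inequality for $h-\kappa q$ gives $|(\rho_\kappa-\sigma)'|\lesssim1/(\kappa\ell^2)$. One integration by parts bounds its contribution by $O(e^b/\kappa)$. Both errors are $o(e^b\eta^{3/2})$, because $\kappa\eta^{3/2}\asymp(\eta/\lambda)^{3/2}$. The transform of σ is $2I_1(s)/s$.

**A contour formula.** Let Γ be the boundary of $\mathcal D$, oriented from left to right. For $0\le b\le t/4$,

$$\varphi(s)=-\frac1{2\pi i}\int_\Gamma g\,e^{-sz}dz=\frac1{\pi i\kappa}\int_\Gamma h\,e^{-sz}dz. \tag{D1}$$

For $b=0$, the first equality follows from $\rho_\kappa=(\bar g-g)/2\pi i$ and Jordan's lemma, since $\bar g$ extends to the lower half-plane. It extends to $b>0$ by analyticity. The entire term $2z$ in $g$ integrates to zero.

**Part (b).** If $\tau\to0$, use part (a) and Bessel asymptotics. Otherwise we may assume that τ has a positive limit. Split Γ at $\operatorname{Re}z=0$ and substitute $z=\pm R+\lambda\xi$. By Eqs. (B2) and (B3), dominated convergence applies. Evaluating the limiting integrals by residues gives

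$$\varphi(s)=-\frac2\kappa\Big[e^{sR}\,\Psi(\tau e^{-i\pi/6})+e^{-sR}\,\Psi(\tau e^{i\pi/6})+o(e^b)\Big],\qquad\Psi(\nu)=\sum_ke^{-a_k\nu}.$$

The cross term in $|\varphi|^2$ has frequency $2R\to2$ and averages out. The Darling–Louchard formula [16] reads

$$2\sqrt\pi\,\nu^{3/2}\Psi(\nu)=\mathbb E\,e^{-\sqrt2\,\nu^{3/2}\mathcal A}.$$

This gives the stated asymptotics, provided that $\Psi(\tau e^{i\pi/6})\ne0$.

To check this for $\tau\le1.6$, put $x=\tau^{3/2}$ and recall that $\mathbb E\mathcal A^2=5/12$ [16]. By $\cos u\ge1-u^2/2$ and Chebyshev's association inequality,

$$\operatorname{Re}\mathbb E\,e^{-(1+i)x\mathcal A}\ge\Big(1-\frac{5x^2}{24}\Big)\mathbb E\,e^{-x\mathcal A}>0 .$$

For $\tau\ge1.6$, use the bound $a_k\ge[3\pi(4k-1)/8]^{2/3}$ [17], which implies $a_{j+1}-a_1\ge1.7j^{2/3}$. Relative to the first term of Ψ, the other terms have total modulus at most

$$\sum_{j\ge1}e^{-2.35j^{2/3}}\le\int_0^\infty e^{-2.35u^{2/3}}du<0.4 .$$

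So the sum cannot vanish.

**Part (c).** Fix $A$ with $\frac{\sqrt3}2a_1<A<\frac{\sqrt3}2a_2$. Push the parts of Γ above $\operatorname{Im}z=-A\lambda$ down to that line. By Eq. (B2) and Hurwitz's theorem, exactly two simple zeros of $v$ are crossed. They are ζ and $-\bar\zeta$, where $\zeta=R+\lambda(a_1e^{-i\pi/3}+o(1))$.

On the new contour $|h|\lesssim\Delta$, so Eq. (D1) gives

$$\varphi(s)=-\frac2\kappa\big(e^{-s\zeta}+e^{s\bar\zeta}\big)+O\big(\kappa^{-1}e^{b-A\tau}\big).$$

Averaging over a period gives $S(t)\sim8\kappa^{-2}\cosh(2b)\,e^{2t\operatorname{Im}\zeta}$, which proves (c). ∎

## Appendix E: Proof of Proposition 4

We choose ψ so that $Y_\psi$ approximates the fluctuation of $Z(s)$. Let $f(x)=e^{-sx}$ and $\ell_1=\lambda+1/t$, so that $B\ell_1\lesssim1$. Take a smooth cutoff $0\le\chi\le1$ that equals one for $|x|\le1-2\ell_1$, vanishes outside $I=\{|x|\le1-\ell_1\}$, and has $|\chi'|\lesssim1/\ell_1$. Put

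$$\psi(x)=w(x)e^{-itx},\qquad w(x)=\frac{i\chi(x)e^{-bx}}{t+\pi\kappa\sigma(x)} .$$

On $I$ we have $\ell\ge\ell_1$, $\sigma\asymp\sqrt\ell$ and $|\sigma'|\lesssim\sigma/\ell$.

With $M(x,y)=\psi[x,y]$ and $\mathcal Hj(x)=\mathrm{p.v.}\int j(y)(x-y)^{-1}dy$, we have

$$Y_\psi=\sum_iL\psi(E_i)+\frac\beta2Q_M+\text{const},\qquad L\psi=\psi'+\kappa(\operatorname{Re}G-2x)\psi-\kappa\mathcal H(\rho\psi). \tag{E1}$$

**The linear term.** By Eqs. (2), (B3) and (B4), both $\kappa(\operatorname{Re}G-2x)$ and $\kappa(\rho-\sigma)$ are $O(1/\ell)$ on $I$. Since $-i(t+\pi\kappa\sigma)\psi=\chi f$,

$$L\psi-\chi f=w'e^{-itx}+O(1/\ell)\psi+\mathcal H\big(O(1/\ell)\psi\big)-\kappa(\mathcal H-i\pi)(\sigma\psi).$$

Let $\|\cdot\|_*$ be the norm of $L^2(\sqrt\ell\,dx)$. This weight is comparable to $\sqrt\lambda+\operatorname{dist}(x,\{\pm1\})^{1/2}$, a sum of two Muckenhoupt $A_2$ weights. The Hilbert transform is bounded for such weights [18]. So $\mathcal H$, and every Fourier projection onto a half-line, is bounded in $\|\cdot\|_*$ uniformly in $N$.

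The Fourier multiplier of $\mathcal H-i\pi$ is $-2\pi i\,1_{\xi>0}$. Moreover

$$\xi^{-1}1_{\xi>t}=t^{-1}1_{\xi>t}-\int_t^\infty1_{\xi>u}\,u^{-2}du .$$

Hence $\|(\mathcal H-i\pi)(\sigma\psi)\|_*\lesssim t^{-1}\|(\sigma w)'\|_*$.

Each of $|w'|$, $|w|/\ell$ and $\kappa|(\sigma w)'|/t$ is $O\big(t^{-1}(B+1/\ell)e^{-bx}1_I\big)$. Therefore

$$\|L\psi-\chi f\|_*^2\lesssim e^{2b}t^{-2}\big(B^{1/2}+\ell_1^{-1/2}\big)\lesssim e^{2b}\ell_1^{3/2}.$$

Equations (3) and (B4) give the same bound for $\int(1-\chi)^2|f|^2\rho$. Since $\rho\lesssim\sqrt\ell$, Lemma A(a) yields

$$\operatorname{Var}\sum_i(f-L\psi)(E_i)\lesssim\mathcal E. \tag{E2}$$

**The quadratic term.** For $|x-y|>1/t$, use

$$|M|^2\le\frac{2(|w(x)|^2+|w(y)|^2)}{(x-y)^2},\qquad\sqrt{\ell(y)}\le\sqrt{\ell(x)}+\sqrt{|x-y|}.$$

For $|x-y|\le1/t$, bound $|M|^2$ by the mean of $|\psi'|^2$ between $x$ and $y$. Because $\ell\ge1/t$ on $I$, these bounds give

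$$\iint|M|^2\rho\,\rho\lesssim\int_I\big(t|w|^2+t^{-1}|w'|^2\big)\ell\lesssim t\int_I\frac{\sigma^2e^{-2bx}}{(t+\pi\kappa\sigma)^2}\lesssim\frac{V}{\kappa N}.$$

By Lemma A(c),

$$\beta^2\operatorname{Var}Q_M\lesssim\beta V. \tag{E3}$$

**The main term.** Apply Eq. (A2) with $\Phi=\overline{Z(s)-\langle Z(s)\rangle}$. This gives

$$\operatorname{Re}\langle Y_\psi\Phi\rangle=-N\operatorname{Re}\int\psi\bar f'\rho=N\int\chi\rho\,e^{-2bx}\frac t{t+\pi\kappa\sigma}.$$

Replacing ρ by σ changes the last integral by at most

$$C\beta^{-1}\int_I\frac{e^{-2bx}}\ell\lesssim\beta^{-1}e^{2b}(B\ell_1)^{-1/2}\lesssim\sqrt{\mathcal EV}.$$

The last step uses $\mathcal E\gtrsim e^{2b}/\beta$ and $V\gtrsim e^{2b}/(\beta B\ell_1)$. Removing χ then costs $O(\mathcal E)$ and leaves $V$.

By Eqs. (E1)–(E3) and $\langle Y_\psi\rangle=0$, we have $\|Z-\langle Z\rangle-Y_\psi\|_{L^2}^2\lesssim\mathcal E+\beta V$. Cauchy–Schwarz now gives

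$$|\operatorname{Var}Z-V|\lesssim\mathcal E+\sqrt{\mathcal EV}+\sqrt{(\mathcal E+\beta V)\operatorname{Var}Z}.$$

This first implies $\operatorname{Var}Z\lesssim V+\mathcal E$. Substituting that bound back proves the proposition. ∎

## Appendix F: Proof of Proposition 6

We may assume $\varepsilon<\gamma$. Define $x_*$ by $N\int_{-\infty}^{x_*}\rho_\kappa=N^{\varepsilon/8}$. By Eq. (B4), $-1-\ell_0\le x_*\le-1+C\lambda$. By Eq. (3), the mean number of levels below $x_*$ is asymptotic to $N^{\varepsilon/8}$. Lemma A(a) and Chebyshev's inequality show that the ground state lies below $x_*$ with probability tending to one.

Put $\delta=\lambda N^{-\varepsilon/2}$. Within distance $2\ell_0$ of $-1$, Eq. (B3) gives $(\ln\rho_\kappa)'\prec1/\lambda$. So $\rho_\kappa$ changes by a bounded factor over intervals of length $\lambda N^{-o(1)}$. The definition of $x_*$ and Eq. (2) then give $N\rho\prec N^{\varepsilon/8}/\lambda$ on $[-1-\ell_0,x_*+\delta]$.

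Consider pairs of levels at distance at most δ whose lower member is below $x_*$. By Lemma A(b) and Eq. (B5), their expected number is $\prec N^{\varepsilon/4}\delta/\lambda=N^{-\varepsilon/4}$.

With probability tending to one, the first gap therefore exceeds δ. The Gibbs weight of the ground state then satisfies $1-p_1\le Ne^{-\delta/T}\to0$. On this event $\mathcal K(t)\ge(2p_1-1)^2$ for every $t$. ∎
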